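# Minimax Rates for Expected Signature Estimation on Shrinking Blocks of a Stationary Mixing Rough Path

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax rate for estimating the expected signature of a short block from one trajectory. The model consists of the geometric $p$-rough paths, with $p>2$ and dimension $d\ge2$, that satisfy the moment, exponential mixing and stationarity assumptions of Schenck's thesis. For about $N^{1+2/p}$ blocks of length $\delta/N$, the thesis bounds the mean-squared error of the block average by $O(N^{-2/p})$. With a fixed number of samples per block, we show that its worst-case error has exact order $N^{-4/p}$, the same as that of a constant estimate. The minimax order at every truncation level $M\ge3$ is $N^{-6/p}$. It becomes $N^{-\min(2,6/p)}$ if the moment assumption is imposed only on intervals of length at most one. The optimal estimators use the block endpoints alone, and neither a finer grid nor a longer record improves the order. These rates follow from matching upper and lower bounds for every signature coordinate when the first $j$ levels are observed on a grid. Under the original assumptions and for $j+1<p$, the whole of level $j+1$ can be estimated at the same rate as if it were observed. From level $j+2$ onwards, no coordinate that is not a function of the observed levels can be estimated at a better worst-case rate than by zero.

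# Chapter 1. Introduction

## 1.1 Mathematical Context and Motivation

When only one trajectory is available, the expected signature is usually estimated by cutting the trajectory into blocks, interpolating linearly, and averaging the block signatures. Schenck [12, Theorem 3.8] studies this estimator when the blocks shrink. Under assumptions of moment control (M), exponential mixing (A) and stationarity (S), with

$$\Delta=\delta/N,\qquad K\asymp N^{1+2/p} \tag{1.1}$$

for the length and number of blocks, the stated mean-squared error is $O(N^{-2/p})$.

Interpolation discards the Lévy area between observations. On a short block, this area can be as large as the leading non-constant term of the target. The best possible rate therefore depends on how much of the discarded information can be recovered in the mean.

## 1.2 Mathematical Foundations

Throughout, $V=\mathbb R^d$ with $d\ge2$, $p>2$ and $\beta=1/p$. A continuous process $X$ with geometric $p$-rough lift $\mathbf X$ has signature $S_{s,t}=(1,S^1_{s,t},S^2_{s,t},\dots)$. Products are taken in the tensor algebra, so Chen's identity reads $S_{s,u}=S_{s,t}S_{t,u}$. We write $\pi_k$ for the projection on level $k$, $|\cdot|$ for the Hilbert–Schmidt norm, and $\|\cdot\|_r$ for the $L^r$ norm. The targets are

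$$\Phi^k(\Delta)=\mathbb E\,S^k_{0,\Delta},\qquad \Phi^{(M)}(\Delta)=\big(1,\Phi^1(\Delta),\dots,\Phi^M(\Delta)\big).$$

Let $\mathcal L_k$ be the space of homogeneous Lie elements of degree $k$.

**Definition 1.1 (Observable coordinates).** A linear functional $\ell$ on $V^{\otimes k}$ is *$j$-observable* if it vanishes on every product $a_1\cdots a_m$ of degree $k$ with one factor in $\mathcal L_{j+1}$ and all others in $V$.

Over all degrees, such products span an ideal containing $\mathcal L_u$ for every $u>j$. A $j$-observable functional therefore takes the same value at $S$ and at $\exp(\pi_{\le j}\log S)$, so it is a function of the first $j$ levels. For $j=1$, the observable functionals are the symmetric ones.

## 1.3 Research Gap and Objectives

The thesis gives no lower bound. The later sharp results of Schenck [13] and Huber [7] concern blocks of fixed length, under hypotheses that make the interpolated signatures converge. Our objective is the exact minimax order under (M), (A) and (S) alone, uniformly in the block length, the mesh and the observation horizon.

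## 1.4 Research Contributions

There are three contributions.

First, we find the optimal rate. For sufficiently short blocks, horizon $T=K\Delta\ge1$, truncation $M\ge3$ and any number $n$ of equal sampling steps per block, the minimax mean-squared error has order

$$\frac{\Delta^{4/p}}{T}+\Delta^{6/p}.$$

Under (1.1) this is $N^{-6/p}$, which triples the exponent of the thesis. If $\delta_1,\dots,\delta_K$ are the block increments, an optimal estimator is

$$\mathbf 1-\frac1K\sum_{i<l}\delta_i\otimes\delta_l. \tag{1.2}$$

It estimates the unobserved area inside a block by *minus* the area of the whole observed polygon, divided by $K$. If (M) is required only on intervals of length at most one, the rate acquires the further term $\Delta^2$ (Corollary 5.2).

Second, we determine the rate for every coordinate when the first $j$ signature levels are observed on the grid (Theorem 5.1). Under the original assumptions and for $j+1<p$, exactly one further level is recovered in full. For $j+1>p$, the classical discretisation rate cannot be improved for any unobservable coordinate. All lower bounds use processes with locally Lipschitz paths and their ordinary iterated integrals.

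Third, we determine the performance of the block average. For fixed $n$, its worst-case error has order $N^{-4/p}$. Refining the mesh multiplies its worst-case error at level two by a factor of order $n^{2-4/p}$ (Theorem 5.3). The exponents $4/p$ and $6/p$ remain sharp when, as in the thesis, the constant may depend on the process (Theorem 5.4).

## 1.5 Organisation

Chapter 2 discusses earlier work and states the results we use. Chapter 3 sets out the framework and proves the upper bounds. Chapter 4 constructs the processes for the lower bounds. Chapter 5 proves the main theorems, and Chapter 6 discusses their scope.

# Chapter 2. Literature Review and Theoretical Foundations

This chapter reviews the rough-path and mixing theory behind the proofs, followed by the closest statistical results.

## 2.1 Rough Paths and Their Extensions

Lyons [9] showed that levels above $p$ are determined by the lower levels through refinement of partitions. Below this threshold, extensions are not unique [10]. The sewing lemma of Broux and Zambotti [2] constructs extensions in that range by working from coarse to fine scales. Our estimator likewise takes its information from coarser scales.

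Generating Lie brackets by small fast loops is a classical device of control theory [14]. Divergent areas of piecewise linear approximations occur in the examples of Bruned, Chevyrev and Friz [3].

We use two standard facts [5, Chapters 7 and 9].

**(R1)** For each $k$, $|S^k_{s,t}|\le C\|\mathbf X\|^k_{p\text{-var};[s,t]}$, where the $p$-variation norm is the homogeneous one.

**(R2)** Every element $g$ of the free step-$J$ nilpotent group is the truncated signature of a Lipschitz path. The least length $\|g\|_{cc}$ of such a path is subadditive, invariant under inversion and homogeneous under dilation. If $J\ge\lfloor p\rfloor$ and a Lipschitz path satisfies $\|S_{u,v}\|_{cc}\le H(v-u)^\beta$ throughout $[s,t]$, then its lift has $p$-variation at most $CH(t-s)^\beta$ there.

## 2.2 Inference Under Dependence

We need the following inequalities.

**(R3)** (Davydov [4].) If the $\sigma$-fields of $\xi$ and $\xi'$ have mixing coefficient $\alpha$, and $1/r+1/r'<1$, then
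$$|\mathrm{Cov}(\xi,\xi')|\le C\alpha^{1-1/r-1/r'}\|\xi\|_r\|\xi'\|_{r'}.$$

**(R4)** (Yokoyama [16].) A centred, stationary, exponentially $\alpha$-mixing sequence with $\|\xi_1\|_8<\infty$ satisfies $\|\xi_1+\dots+\xi_t\|_4\le C\sqrt t$. The constant depends only on $\|\xi_1\|_8$ and the mixing constants.

**(R5)** (Le Cam; see [15, Chapter 2].) Suppose two laws are within total variation distance $1/2$ and their parameters differ by $\rho$. Then every estimator has mean-squared error at least $\rho^2/16$ under one of them.

We also use Gordin's martingale decomposition [6], and a randomisation argument in the style of Antos and Lugosi [1] to obtain lower bounds for one fixed process. Our indistinguishable pairs are related to aliasing in continuous-time models [11].

## 2.3 Recent Developments and Positioning

Lucchese, Pakkanen and Veraart [8] prove consistency and asymptotic normality of the block average on fixed windows. Schenck [13] gives finite-sample bounds under an assumed interpolation rate, and the exact error order of that estimator for fractional Ornstein–Uhlenbeck processes at levels four and five. Huber [7] studies Gaussian processes with independent components and proves fixed-window minimax rates under a functional dependence condition. The block average attains those rates.

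Here we assume no interpolation rate, Gaussianity or independence of components. In this setting the block average is not optimal.

# Chapter 3. Mathematical Framework and Upper Bounds

This chapter defines the model and constructs the estimators. The main step is a bound on the signature of the entire record.

## 3.1 Statistical Framework

Fix finite constants $(C_r)_{r\ge1}$ with $\inf_rC_r^{1/r}>0$, together with $C_X\ge1$ and $\lambda_X>0$.

**Assumption (M).** For all $r\ge1$ and $s<t$,
$$\mathbb E\|\mathbf X\|^r_{p\text{-var};[s,t]}\le C_r(t-s)^{r\beta}.$$

**Assumption (A).** The strong mixing coefficients satisfy $\alpha(t)\le C_Xe^{-\lambda_Xt}$.

**Assumption (S).** The pair $(X,\mathbf X)$ is strictly stationary.

The norm in (M) is homogeneous. As in the proof of [12, Theorem 3.8], the past and future $\sigma$-fields $\mathcal F_{\le t}$ and $\mathcal F_{\ge t}$ in (A) include the increments of the lift. We take them to be complete.

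Let $\mathcal P$ be the class defined by these assumptions. Let $\mathcal P_{\rm loc}\supset\mathcal P$ be the class in which (M) is required only for $t-s\le1$, which is essentially the form used in [13]. The distinction matters because (M) on long intervals excludes any process whose mean Lévy area grows linearly, such as a rotating Ornstein–Uhlenbeck process.

In both classes $\Phi^1=0$. Indeed, $(X_t-X_0)/t\to0$ in probability by stationarity, and the ergodic theorem identifies this limit with the mean increment per unit time.

## 3.2 Block-Sampling Framework

Divide $[0,T]$ into $K$ blocks of length $\Delta$, where $\Delta\le1\le T$. Divide each block into $n$ steps of length $h=\Delta/n$. The *data of depth $j$* are the values of $X$ on this grid and levels $1,\dots,j$ of the signature of each step. Ordinary sampling is the case $j=1$.

For $k\ge2$ and a nonzero functional $\ell$ on $V^{\otimes k}$, define $b$ as follows.

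| Case | Condition | $b$ on $\mathcal P$ | $b$ on $\mathcal P_{\rm loc}$ |
|---|---|---|---|
| I | $\ell$ is $j$-observable | $0$ | $0$ |
| II | $\ell$ is not $j$-observable and $k=j+1<p$ | $0$ | $\Delta^{1-k\beta}$ |
| III | all remaining cases | $\min(1,n^{1-(j+1)\beta})$ | $\min(1,n^{1-(j+1)\beta})$ |

Constants below may depend on $d,p,j,k,M,\ell,\delta$, the order of a moment, and the constants of the class. Unless stated otherwise, they do not depend on $\Delta$, $n$, $T$ or the process.

## 3.3 Supporting Lemmas

By (M) and (R1),

$$\|S^k_{s,t}\|_r\le C(t-s)^{k\beta}. \tag{3.1}$$

This holds on all intervals in $\mathcal P$, and for $t-s\le1$ in $\mathcal P_{\rm loc}$. Let $Z_i=S_{(i-1)\Delta,i\Delta}$ be the true block signatures, and put $\bar Z^k=K^{-1}\sum_iZ_i^k$.

**Lemma 3.1 (Average of the true signatures).** *On $\mathcal P_{\rm loc}$,*
$$\mathbb E|\bar Z^k-\Phi^k(\Delta)|^2\le C\Delta^{2k\beta}/T.$$

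*Proof.* By (3.1) and (R3) with $r=r'=4$, the covariance of any coordinate at lag $l\ge1$ is at most $C\Delta^{2k\beta}e^{-\lambda_X(l-1)\Delta/2}$ in absolute value. The sum over all lags is at most $C\Delta^{2k\beta-1}$. Divide by $K=T/\Delta$. ∎

For $p/2<k<p$, the next lemma improves on (3.1) over long intervals.

**Lemma 3.2 (Growth below level $p$).** *On $\mathcal P$, if $k<p$ and $T\ge1$, then $\|S^k_{0,T}\|_2\le C\sqrt T$.*

*Proof.* Extend the stationary process to negative times, which preserves its mixing coefficients. Work in the tensor algebra truncated at level $k$, and let $s,t$ denote integers.

Call $(Y_t)_{t\in\mathbb Z}$ an *anchor of order $i$* if:

- it is obtained by shifting a functional of the process, has scalar part $1$, and has moments of every order bounded uniformly over $\mathcal P$;
- $Y_t$ is measurable with respect to both $\mathcal F_{\le t}$ and $\mathcal F_{\ge t}$;
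- levels $1,\dots,i$ of $g_{s,t}:=Y_sS_{s,t}Y_t^{-1}$ vanish.

The inverse $Y_t^{-1}$ is a polynomial in $Y_t$, so it has bounded moments too. The constant sequence $\mathbf 1$ is an anchor of order $0$.

Suppose an anchor of order $i$ is given. Since $g$ is multiplicative, each level $u$ with $1\le u\le\min(k,2i+1)$ is additive:

$$g^u_{0,t}=\sum_{s=0}^{t-1}g^u_{s,s+1}.$$

The summands are stationary. They are exponentially mixing because $g_{s,s+1}$ is measurable with respect to both $\mathcal F_{\le s+1}$ and $\mathcal F_{\ge s}$. Hölder's inequality and (3.1) give

$$\|g^u_{0,t}\|_2\le Ct^{u\beta},\qquad t\ge1. \tag{3.2}$$

As $u\beta<1$, the summands are centred.

*Step 1: raising the order.* Suppose $k\ge2i+2$, and take $u=i+1$, so that $u\beta<1/2$. Put

$$\xi_s=g^u_{s,s+1},\qquad \zeta_t=\sum_{s\ge t}\mathbb E[\xi_s\mid\mathcal F_{\le t}].$$

By (R3) and duality, the term with index $s$ has $L^r$ norm at most $C\alpha(s-t)^{1/(2r)}\|\xi_0\|_{2r}$. Thus $\zeta_t$ is well defined and centred, with uniformly bounded moments.

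The variables $D_t=\xi_t+\zeta_{t+1}-\zeta_t$ are stationary martingale differences. By (3.2),

$$\sqrt t\,\|D_0\|_2\le\|g^u_{0,t}\|_2+2\|\zeta_0\|_2=o(\sqrt t).$$

Hence $D_0=0$ and $g^u_{s,t}=\zeta_s-\zeta_t$. Mixing implies ergodicity, so

$$\zeta_s=\lim_{l\to\infty}\frac1l\sum_{t=s+1}^{s+l}g^u_{s,t}.$$

This shows that $\zeta_s$ is also $\mathcal F_{\ge s}$-measurable. Replacing $Y_t$ by $(\mathbf 1-\zeta_t)Y_t$ leaves the lower levels of $g$ unchanged and turns level $u$ into $-\zeta_s+g^u_{s,t}+\zeta_t=0$. We have an anchor of order $i+1$.

*Step 2: conclusion.* Repeat Step 1 until $k\le2i+1$. Every positive level of $g_{0,t}$ is then a sum of centred, exponentially mixing variables, so (R4) gives $\|g_{0,t}\|_4\le C\sqrt t$. With $t=\lfloor T\rfloor$, apply Hölder's inequality to $S_{0,T}=Y_0^{-1}g_{0,t}Y_tS_{t,T}$. ∎

## 3.4 Upper Bounds

For a tensor series $Z$, write $\check Z=\pi_{\le j}Z$, with the higher levels set to zero. Chen's identity computes each $\check Z_i$ from the data.

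**Proposition 3.3 (Attainable rates).** *On each class, some estimator of $\ell(\Phi^k(\Delta))$ from the data of depth $j$ has mean-squared error at most $C\Delta^{2k\beta}(T^{-1}+b^2)$.*

*Proof.* **Case I.** The statistic $\ell(\bar Z^k)$ is a function of the data. Apply Lemma 3.1.

**Case II.** Since $k=j+1$, Chen's identity gives $S^k_{0,T}=\sum_iZ^k_i+\pi_k(\check Z_1\cdots\check Z_K)$. Define

$$\widehat\Phi^k:=-\frac1K\pi_k(\check Z_1\cdots\check Z_K)=\bar Z^k-\frac1KS^k_{0,T}. \tag{3.3}$$

On $\mathcal P$, Lemma 3.2 bounds the last term in $L^2$ by

$$C\sqrt T/K=C\Delta/\sqrt T\le C\Delta^{k\beta}/\sqrt T.$$

Lemma 3.1 now gives the claim.

On $\mathcal P_{\rm loc}$, split the blocks into at most $3T$ consecutive groups, each of duration at most one. Form the product in (3.3) separately in each group and add the results, keeping the factor $-1/K$. This estimator differs from $\bar Z^k$ by $K^{-1}$ times the sum of the level-$k$ signatures of the groups. By (3.1), the difference has $L^2$ norm at most $CT/K=C\Delta$.

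**Case III.** If $j+1\le p$, then $b=1$, and the estimate zero suffices by (3.1).

Suppose $j+1>p$. Let $U_1,\dots,U_n$ be the signatures of the steps of one block. We have

$$U_1\cdots U_n-\check U_1\cdots\check U_n=\sum_{i=1}^nU_1\cdots U_{i-1}\,(U_i-\check U_i)\,\check U_{i+1}\cdots\check U_n.$$

The middle factor has only levels $u\ge j+1$, with $L^r$ norms at most $Ch^{u\beta}\le C\Delta^{u\beta}b/n$.

We claim that level $k$ of the left side has every $L^r$ norm at most $Cb\Delta^{k\beta}$, and that the same holds for any run of consecutive steps in the block. This follows by induction on $k$. The induction hypothesis, (3.1) and $b\le1$ bound each level $u<k$ of both outer factors by $C\Delta^{u\beta}$. Hölder's inequality then bounds each summand by $C\Delta^{k\beta}b/n$.

Average $\ell(\pi_k(\check U_1\cdots\check U_n))$ over the blocks and apply Lemma 3.1. ∎

# Chapter 4. Construction of Least Favourable Processes

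This chapter builds stationary processes from short repeated patterns. Fix $k\ge2$ and a nonzero functional $\ell$ on $V^{\otimes k}$, extended by zero to the other levels. Signatures are truncated at $J=\max(k,\lfloor p\rfloor)$.

## 4.1 From Patterns to Stationary Processes

A *pattern of duration $D$* is a random path $\gamma:\mathbb R\to V$ that vanishes outside $[0,D-1]$ and has a deterministic Lipschitz bound. Set

$$W(\gamma)=\int_{\mathbb R}\mathbb E\,\ell\big(S_{t,t+1}(\gamma)\big)\,dt.$$

Let $L=\min(1,1/(2\lambda_X))$ and $\Delta\le\Delta_0:=L/(2D)$. For $\eta>0$, a *burst at scale $\Delta$* consists of $B=\lfloor L/(2D\Delta)\rfloor$ independent copies of $t\mapsto\eta\Delta^\beta\gamma(t/\Delta)$, started $D\Delta$ apart. It lasts at most $L/2$, and $B\Delta\ge L/(4D)$.

Take a Poisson process of rate one on $\mathbb R$, and keep each point that has no other point in the preceding interval of length $L$. Start an independent burst at every retained point, and put $X=0$ elsewhere. The bursts have intensity $e^{-L}$ and are separated by pauses of length at least $L/2$. The paths are locally Lipschitz, and we give them their ordinary lift.

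**Lemma 4.1 (Burst processes).** *The process $X$ satisfies (A) and (S), and*

$$\ell(\Phi^k(\Delta))=e^{-L}B\Delta\,\eta^k\Delta^{k\beta}\,W(\gamma). \tag{4.1}$$

*Suppose every concatenation of copies of $\gamma$ and pauses satisfies*

$$\|S_{s,t}\|_{cc}\le H(t-s)^\beta \tag{4.2}$$

*for all $s<t$. Then $X\in\mathcal P$ for $\eta=c/H$, with $c$ small enough. If (4.2) holds for $t-s\le1/\Delta$, then $X\in\mathcal P_{\rm loc}$. When $S_{0,D}(\gamma)=\mathbf 1$, it suffices to check (4.2) within one pattern, at the cost of doubling $H$.*

*Proof.* The construction commutes with time shifts, which gives (S). The value $X_t$ depends only on the Poisson points in $[t-2L,t]$ and their bursts. Thus $\alpha(t)=0$ for $t>2L$. For $t\le2L$, we have $\alpha(t)\le1/4\le C_Xe^{-\lambda_Xt}$.

No window of length $\Delta$ contains motion from two patterns. Campbell's formula and scaling therefore give (4.1).

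By scaling and (R2), condition (4.2) bounds the $p$-variation on $[s,t]$ by $C\eta H(t-s)^\beta$ surely. Choose $\eta$ with $C\eta H\le\inf_rC_r^{1/r}$. Finally, if complete patterns have signature $\mathbf 1$, then $S_{s,t}$ is a product of at most two signatures of partial patterns. ∎

## 4.2 Visible Patterns

Let $a_1,\dots,a_m$ be homogeneous Lie elements of total degree $k$, and let $x\in\mathbb R^m$. Define a group-valued path $\Gamma^x$, equal to $\mathbf 1$ for $t\le0$, as follows.

1. On $I_i=[(i-1)/m,i/m]$, let $\dot\Gamma=\Gamma\,(mx_ia_i)$.
2. If $m\ge2$, undo these moves in reverse order. For $i=m,\dots,1$, pause for one unit of time and then let $\dot\Gamma=-\Gamma\,(mx_ia_i)$ on an interval $I_i'$ of length $1/m$.
3. Remain constant afterwards.

Take $D=m+3$. All motion takes place in $[0,D-1]$, and $\Gamma^x_D=\mathbf 1$ when $m\ge2$. Put $\Gamma^x_{s,t}=(\Gamma^x_s)^{-1}\Gamma^x_t$ and

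$$w(x)=\int_{\mathbb R}\ell(\Gamma^x_{t,t+1})\,dt.$$

**Lemma 4.2 (Window averages).** *The function $w$ is a polynomial. Its coefficient of $x_1\cdots x_m$ is a positive multiple of $\ell(a_1\cdots a_m)$.*

*Proof.* A window that overlaps some $I_i'$ overlaps no other move. Its contribution is a polynomial in $x_i$ alone, and such windows exist only when $m\ge2$.

On every other window,

$$\Gamma^x_{t,t+1}=e^{f_1(t)x_1a_1}\cdots e^{f_m(t)x_ma_m},\qquad f_i(t)=m\,|I_i\cap[t,t+1]|.$$

The required coefficient is $\ell(a_1\cdots a_m)\int f_1\cdots f_m\,dt$, and the integral is positive. ∎

**Proposition 4.3 (Fluctuation bound).** *For all sufficiently small $\Delta$, some process in $\mathcal P$ has $|\ell(\Phi^k(\Delta))|\ge c\Delta^{k\beta}$. Every estimator of $\ell(\Phi^k(\Delta))$ has worst-case mean-squared error at least $c\Delta^{2k\beta}/T$ on $\mathcal P$, even if it observes the entire lifted path on $[0,T]$.*

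*Proof.* Take $m=k$ and vectors $a_i\in V$ with $\ell(a_1\cdots a_k)\ne0$. By Lemma 4.2, there is an $x$ with $w(x)\ne0$. The piecewise linear path $\gamma=\pi_1\Gamma^x$ has running signature $\Gamma^x$, total signature $\mathbf 1$, and $W(\gamma)=w(x)$. Lemma 4.1 proves the first claim.

Now keep each burst independently with probability $\vartheta$, and otherwise replace it by a pause. The process remains in $\mathcal P$, and (4.1) is multiplied by $\vartheta$. Compare $\vartheta=\frac12+\frac1{4\sqrt T}$ with $\vartheta=\frac12$. The targets differ by at least $c\Delta^{k\beta}/\sqrt T$.

The Poisson points have the same law in both cases, and on average at most $2T$ bursts meet $[0,T]$. Each decision to keep a burst contributes at most $1/(4T)$ to the Kullback–Leibler divergence. The total divergence is at most $1/2$, so Pinsker's inequality and (R5) apply. ∎

## 4.3 Hidden Loops

A point placed uniformly on a loop has the same law at each instant whether it rests or travels round the loop. We use this to conceal one of the moves of $\Gamma^x$.

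**Proposition 4.4 (Indistinguishable pairs).** *Consider Case III on $\mathcal P$, or Case II on $\mathcal P_{\rm loc}$. For all sufficiently small $\Delta$ and all $n$, the class contains two processes with locally Lipschitz paths such that:*

1. *their data of depth $j$ have the same law for every $T$;*
2. *their values of $\ell(\Phi^k(\Delta))$ differ by at least $cb\Delta^{k\beta}$.*

*Proof.* **Step 1: the move to be hidden.** Since $\ell$ is not $j$-observable, there is a product with $\ell(a_1\cdots a_m)\ne0$ in which one factor $a=a_{i_*}$ lies in $\mathcal L_{j+1}$ and the others lie in $V$. Here $m=k-j$.

By Lemma 4.2, we can fix the other amplitudes so that $\partial w/\partial x_{i_*}\ne0$ at $x_{i_*}=0$. Write $\Gamma^\varepsilon$ and $w(\varepsilon)$ for the resulting objects with $x_{i_*}=\varepsilon$. There is an $\varepsilon_0\in(0,1]$ such that

$$|w(\varepsilon)-w(0)|\ge c\varepsilon,\qquad 0\le\varepsilon\le\varepsilon_0. \tag{4.3}$$

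For an integer constant $\nu_0\ge2$ chosen in Step 4, set

$$\varepsilon=\varepsilon_0b,\qquad \nu=\nu_0n,\qquad \sigma=(\varepsilon/\nu)^{1/(j+1)}.$$

**Step 2: the two patterns.** By (R2), some Lipschitz path from $0$ has signature $e^a$. It is closed because $a$ has degree at least two. Extend it to a $1$-periodic path $\chi$. For $y\in\mathbb R$, let $\Lambda(y)$ be the signature of $\sigma\chi$ traversed from $0$ to $y$. Then

$$\Lambda(y+1)=e^{\varepsilon a/\nu}\Lambda(y). \tag{4.4}$$

For $q\in\{0,1\}$, define $\gamma^q$ as follows. Outside $I_{i_*}$ and $I'_{i_*}$, it follows $\pi_1\Gamma^0$. Divide each of these intervals (only the first if $m=1$) into $\nu$ equal cells, and give each cell an independent uniform variable $\Theta\in[0,1]$.

In the local time $v\in[0,1]$ of a cell, let $\phi^q$ interpolate linearly between

$$\phi^q(0)=0,\qquad\phi^q(\tfrac13)=\Theta,\qquad\phi^q(\tfrac23)=\Theta+q,\qquad\phi^q(1)=q.$$

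The displacement of $\gamma^q$ from the start of the cell is $\sigma\chi(\pm\phi^q(v))$, with sign $+$ on $I_{i_*}$ and $-$ on $I'_{i_*}$.

For fixed $v$, the law of $\phi^q(v)$ modulo one does not depend on $q$. On the middle third it is uniform. On the other two thirds, $\phi^1(v)-\phi^0(v)$ is an integer.

By the chain rule, the signature accumulated within the cell is $\Lambda(\pm\phi^q(v))$. A complete cell therefore contributes $e^{\pm q\varepsilon a/\nu}$. Inside a cell put $R_t=\Lambda(\{\pm\phi^q(v)\})$, where braces denote the fractional part, and elsewhere put $R_t=\mathbf 1$. Equation (4.4) gives

$$S_{0,t}(\gamma^q)=\Gamma^{q\varepsilon}_t\,e^{\kappa_ta}\,R_t,\qquad|\kappa_t|\le3\varepsilon/\nu. \tag{4.5}$$

At times in distinct cells, the variables $R_t$ are independent and their laws do not depend on $q$.

**Step 3: equality of the data laws.** Build $X^q$ from $\gamma^q$ as in Section 4.1, and condition on the Poisson points. After rescaling, each cell is shorter than $h$, so it contains at most one grid time.

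Since $a$ has degree $j+1$, the first $j$ levels of (4.5) are those of $\Gamma^0_tR_t$. Complete patterns contribute nothing at these levels. The data are therefore the same function, for both values of $q$, of the variables $R_t$ at the grid times. Their law does not depend on $q$.

**Step 4: separation.** We have $R_t=\mathbf 1+O(\nu^{-1/(j+1)})$ and $\Gamma^\varepsilon_{t,t+1}-\Gamma^0_{t,t+1}=O(\varepsilon)$. The law of $(R_t,R_{t+1})$ does not depend on $q$. Hence (4.5) yields

$$\begin{aligned}
\mathbb ES_{t,t+1}(\gamma^1)-\mathbb ES_{t,t+1}(\gamma^0)
&=\mathbb E\big[R_t^{-1}(\Gamma^\varepsilon_{t,t+1}-\Gamma^0_{t,t+1})R_{t+1}\big]+O(\varepsilon/\nu)\\
&=\Gamma^\varepsilon_{t,t+1}-\Gamma^0_{t,t+1}+O(\varepsilon\nu^{-1/(j+1)}),
\end{aligned}$$

with constants independent of $\nu_0$. Only $t\in[-1,D]$ contributes. Integrate and use (4.3). For a large enough fixed $\nu_0$,

$$|W(\gamma^1)-W(\gamma^0)|\ge c\varepsilon.$$

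By (4.1), this proves the separation, provided $\eta$ can be taken to be a constant. It remains to verify (4.2) with a constant $H$.

**Step 5: membership of the class.** Let $s<t$ lie in one of the subdivided intervals, and put $z=\nu(t-s)$. The speed there is at most $C\sigma\nu$, so $\|S_{s,t}\|_{cc}\le C\sigma z$.

Also, by (4.5), $S_{s,t}=R_s^{-1}e^{ya}R_t$ with $|y|\le C(z+1)\varepsilon/\nu$. Here $\|R_t\|_{cc}\le C\sigma$ and $\|e^{ya}\|_{cc}\le C|y|^{1/(j+1)}$. Using the first bound for $z\le1$ and the second for $z\ge1$ gives

$$\|S_{s,t}\|_{cc}\le C\sigma\min\big(z,z^{1/(j+1)}\big). \tag{4.6}$$

If $m=1$, there are no other moves, and the same argument proves (4.6) across any concatenation of patterns and pauses. If $m\ge2$, the total signature is $\mathbf 1$ and the other moves have bounded speed. By Lemma 4.1 and subadditivity, it then suffices to treat $t-s\le1$ in (4.6). There are three possibilities.

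- If $j+1\ge p$, then $\sigma\le n^{-\beta}$, and (4.6) is at most $C\sigma z^\beta\le C(t-s)^\beta$ for all $s<t$.
- If $j+1<p$ and $m\ge2$, then (4.6) is at most $C(\varepsilon(t-s))^{1/(j+1)}\le C(t-s)^\beta$ for $t-s\le1$.
- If $j+1<p$ and $m=1$, we are in Case II. For $t-s\le1/\Delta$, we have $\varepsilon(t-s)\le\Delta^{1-k\beta}(t-s)\le(t-s)^{k\beta}$, so (4.6) is again at most $C(t-s)^\beta$.

Lemma 4.1 places the processes in $\mathcal P$ in the first two situations, and in $\mathcal P_{\rm loc}$ in the third. ∎

**Remark 4.5 (Irregular designs).** Step 3 uses only that the observation times are at least $h$ apart. The same pair is indistinguishable on every deterministic set of times with this spacing.

# Chapter 5. Minimax Theory

This chapter combines the upper and lower bounds and compares the resulting rate with that of the block average.

## 5.1 Minimax Theorem

**Theorem 5.1 (Rate of every coordinate).** *Let $p>2$, $j\ge1$ and $k\ge2$, and let $\ell$ be a nonzero linear functional on $V^{\otimes k}$. There is a $\Delta_0>0$ such that, uniformly in $\Delta\le\Delta_0$, $n\ge1$ and $T=K\Delta\ge1$,*

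$$\inf_{\widehat\vartheta}\ \sup_X\ \mathbb E\big|\widehat\vartheta-\ell(\Phi^k(\Delta))\big|^2\asymp\Delta^{2k/p}\Big(\frac1T+b^2\Big).$$

*The infimum is over all estimators based on the data of depth $j$. The supremum is over $\mathcal P$ or $\mathcal P_{\rm loc}$, with the corresponding $b$ from Section 3.2.*

*Proof.* Proposition 3.3 gives the upper bound, and Proposition 4.3 gives the lower bound $c\Delta^{2k/p}/T$. When $b>0$, Proposition 4.4 and (R5) give the lower bound $cb^2\Delta^{2k/p}$. Lower bounds on $\mathcal P$ also hold on the larger class $\mathcal P_{\rm loc}$. ∎

**Corollary 5.2 (Ordinary sampling).** *Let $d\ge2$, $M\ge3$ and $j=1$. Uniformly in sufficiently small $\Delta$, $n\ge1$ and $T\ge1$,*

$$\inf_{\widehat\Phi}\ \sup_X\ \mathbb E\big|\widehat\Phi-\Phi^{(M)}(\Delta)\big|^2\asymp
\begin{cases}
\Delta^{4/p}/T+\Delta^{6/p}&\text{on }\mathcal P,\\[2pt]
\Delta^{4/p}/T+\Delta^{6/p}+\Delta^2&\text{on }\mathcal P_{\rm loc}.
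\end{cases}$$

*Under (1.1), these orders are $N^{-6/p}$ and $N^{-\min(2,6/p)}$. They are attained by (1.2) and by its grouped version, respectively.*

*Proof.* Level one of the target is zero. At level two, (1.2) is the estimator (3.3), which applies because $2<p$. By (3.1), estimating levels three and higher by zero costs at most $C\Delta^{6/p}$.

For the lower bounds, apply Theorem 5.1 to a nonzero antisymmetric functional at level two and to a non-symmetric functional at level three. Both exist because $d\ge2$. Under (1.1), $T\asymp\Delta^{-2/p}$. ∎

The two terms on $\mathcal P$ balance at $K\asymp N^{1+2/p}$. The number of blocks chosen in [12] is thus, in order, the smallest that reaches the best possible rate on that class.

## 5.2 The Block Average

Let $\widehat E_n$ be the estimator of [12]: the average of the level-$M$ truncated signatures of the linearly interpolated blocks, with $n$ steps in each block.

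**Theorem 5.3 (Worst-case error of the block average).** *Let $d,M\ge2$. On either class, uniformly in sufficiently small $\Delta$, $n\ge1$ and $T\ge1$,*

$$\sup_X\mathbb E\big|\pi_2\widehat E_n-\Phi^2(\Delta)\big|^2\asymp\Delta^{4/p}n^{2-4/p}.$$

*For fixed $n$, both $\widehat E_n$ and the constant estimate $\mathbf 1$ have worst-case mean-squared error of order $\Delta^{4/p}$ for $\Phi^{(M)}(\Delta)$, with constants that may depend on $n$.*

*Proof.* Let $A_{s,t}$ be the antisymmetric part of $S^2_{s,t}$. Since the lift is geometric, Chen's identity shows that level two of the first interpolated block is

$$S^2_{0,\Delta}-\sum_{i=1}^nA_{(i-1)h,ih}.$$

By (3.1), the error at level two has $L^2$ norm at most $C(\Delta^{2\beta}+nh^{2\beta})\le C\Delta^{2\beta}n^{1-2\beta}$. Its bias is exactly

$$-n\,\mathbb EA_{0,h}. \tag{5.1}$$

Apply Proposition 4.3 at scale $h$ to an antisymmetric functional. This gives a process with $|\mathbb EA_{0,h}|\ge ch^{2\beta}$ and proves the first claim.

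Now fix $n$. Level one of $\widehat E_n$ is $(X_T-X_0)/K$, which has $L^2$ norm at most $CT/K=C\Delta$. An interpolated block has length $O(\Delta^\beta)$ in every $L^r$, so each level $k\ge2$ contributes $O(\Delta^{2k\beta})$ to the risk. For the constant estimate, use (3.1) and Proposition 4.3. ∎

## 5.3 Lower Bounds for a Fixed Process

The constant in [12, Theorem 3.8] may depend on the process. This freedom does not improve either exponent.

**Theorem 5.4 (Individual lower bounds).** *Let $d\ge2$, $M\ge3$ and $\Delta_N=\delta/N$. Let $K_N$ and $n_N$ be arbitrary positive integers, and let $0<\omega_N\to0$.*

1. *For every sequence of estimators of $\Phi^{(M)}(\Delta_N)$ from ordinary samples, some fixed process in $\mathcal P$ gives mean-squared error at least $\omega_NN^{-6/p}$ for infinitely many $N$.*
2. *For some fixed process in $\mathcal P$, the block average has mean-squared error at least $\omega_NN^{-4/p}n_N^{2-4/p}$ for infinitely many $N$.*

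*Both processes can be chosen with locally Lipschitz paths.*

*Proof.* Choose $N_1<N_2<\cdots$ with $N_1$ large and $4^i\omega_{N_i}\to0$. Given $q=(q_i)\in\{0,1\}^{\mathbb N}$, modify the construction of Section 4.1 by giving each burst, independently, type $i\ge1$ with probability $2^{-i}$.

For the first claim, fix a non-symmetric $\ell$ at level three. A burst of type $i$ is the burst of Proposition 4.4 for $j=1$, scale $\Delta_{N_i}$, $n=n_{N_i}$ and bit $q_i$. All these patterns have total signature $\mathbf 1$ and a common constant $H$. The proof of Lemma 4.1 therefore places the process in $\mathcal P$. Its paths are locally Lipschitz, since a compact interval meets finitely many bursts.

No window of length $\Delta_{N_i}$ meets two bursts, so the target is a sum over types. Changing $q_i$ alone moves $\ell(\Phi^3(\Delta_{N_i}))$ by at least $c2^{-i}N_i^{-3/p}$ and leaves the law of the data at stage $N_i$ unchanged. By (R5), one of the two values of $q_i$ gives error at least $c4^{-i}N_i^{-6/p}$, whatever the other bits are.

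Draw the bits independently and fairly. For each $i$, this error bound holds with probability at least $1/2$. By the reverse Fatou lemma, it holds for infinitely many $i$ with probability at least $1/2$. Any such $q$ proves the first claim.

For the second claim, put $h_i=\Delta_{N_i}/n_{N_i}$. A burst of type $i$ is a pause if $q_i=0$. If $q_i=1$, it is the burst of Proposition 4.3 at scale $h_i$, for an antisymmetric functional at level two. Changing $q_i$ moves the bias (5.1) at stage $N_i$ by at least $c2^{-i}n_{N_i}h_i^{2\beta}$. For one of the two values, the squared bias is therefore at least $c4^{-i}N_i^{-4/p}n_{N_i}^{2-4/p}$. The same randomisation finishes the proof. ∎

**Remark 5.5 (Dependence on the mesh).** The statement of [12, Theorem 3.8] leaves the mesh within a block unspecified. Its bound holds for fixed $n$, by Theorem 5.3. By Theorem 5.4, it fails for some process satisfying (M), (A) and (S) whenever $n_N\ge N^\kappa$ with $\kappa>1/(p-2)$.

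## 5.4 Limiting Case Analysis

Under (1.1), with $d\ge2$, $M\ge3$ and fixed $n$, the exponents of $N^{-1}$ are as follows.

| Quantity | Exponent | Limit as $p\downarrow2$ |
|---|---|---|
| Bound in [12] | $2/p$ | $1$ |
| Worst-case error of the block average | $4/p$ | $2$ |
| Minimax error on $\mathcal P_{\rm loc}$ | $\min(2,6/p)$ | $2$ |
| Minimax error on $\mathcal P$ | $6/p$ | $3$ |

On $\mathcal P_{\rm loc}$, the rate changes form at $p=3$. For $p<3$, it is set by a hidden drift in the Lévy area. For $p>3$, it is set by the fluctuation at level two and the hidden part of level three. On both classes, the block average is suboptimal for every $p>2$.

# Chapter 6. Conclusion

Under Assumptions (M), (A) and (S), in dimension at least two and at truncation level at least three, the exponent $2/p$ of the thesis can be raised to $6/p$ and no further. Reaching this rate requires a different estimator. Below level $p$, the signature of the whole record grows at most like $\sqrt T$ in $L^2$. The contributions missing at the first unobserved level must therefore almost cancel the observed cross terms, and can be estimated from them. One level higher, hidden loops interact with neighbouring increments and change the target without changing the law of the data.

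The results give orders of magnitude over the two full classes and do not identify the minimax constants. The least favourable processes are non-Gaussian, so smaller classes, including the Ornstein–Uhlenbeck family used for calibration in [12], may admit faster rates. For ordinary samples, Theorem 5.1 shows where further hypotheses are needed: no non-symmetric coordinate of level three or higher is determined by the law of the sampled path under (M), (A) and (S) alone.

# Bibliography

[1] András Antos and Gábor Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30:31–56, 1998.

[2] Lucas Broux and Lorenzo Zambotti. The sewing lemma for $0<\gamma\le1$. *Journal of Functional Analysis*, 283(10), 2022.

[3] Yvain Bruned, Ilya Chevyrev, and Peter K. Friz. Examples of renormalized SDEs. In *Stochastic Partial Differential Equations and Related Fields*. Springer, 2018.

[4] Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13:691–696, 1968.

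[5] Peter K. Friz and Nicolas B. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

[6] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10:1174–1176, 1969.

[7] Florian Huber. Weak and strong discretization errors for signatures of Gaussian processes, and optimal estimation of expected signatures under weak dependence. *Preprint arXiv:2611.08588*, 2026.

[8] Lorenzo Lucchese, Mikko S. Pakkanen, and Almut E. D. Veraart. Learning with expected signatures: Theory and applications. *Preprint arXiv:2505.20465*, 2025.

[9] Terry J. Lyons. Differential equations driven by rough signals. *Revista Matemática Iberoamericana*, 14(2):215–310, 1998.

[10] Terry Lyons and Nicolas Victoir. An extension theorem to rough paths. *Annales de l'Institut Henri Poincaré C*, 24(5):835–847, 2007.

[11] Peter C. B. Phillips. The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, 1:351–362, 1973.

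[12] Bryson Schenck. *Convergence Theory for Expected Signature Estimation from Dependent Single Paths with Applications to Parameter Calibration*. Master thesis, ETH Zürich, 2025.

[13] Bryson Schenck. Finite-sample bounds for expected signature estimation under weak and long-range dependence. *Preprint arXiv:2605.20541*, 2026.

[14] Héctor J. Sussmann and Wensheng Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In *Proceedings of the 30th IEEE Conference on Decision and Control*, 1991.

[15] Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] Ryozo Yokoyama. Moment bounds for stationary mixing sequences. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 52:45–57, 1980.
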